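# A Short Proof of the Common-Channel Regret Bound for Federated EXP3

Claude

*Autonomous unpublished manuscript*

***Abstract*—The federated EXP3 (F-EXP3) algorithm of Khawam et al. lets several devices learn a channel by averaging their exponential weights at a server. Its published regret bound is $(e-1)\gamma g+K\log(K)/\gamma$, for $K$ channels, exploration rate $\gamma$, and a bound $g$ on the cumulative reward. For rewards in $[0,1]$ fixed in advance, we give a short proof of this bound against the best channel common to all devices, with $e-1$ improved to $1$. The proof has no second-order expansion and no variance term. It rests on one observation: uniform exploration caps the growth of the total weight by the reward actually collected. The published statement compares each device with its own best channel, and a two-device example shows that it is false in that generality. We prove that it holds with an explicit heterogeneity term, and that it holds as printed whenever the devices share a best channel.**

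***Index Terms*—Federated Learning, Non-Stochastic Multi-Armed Bandit, EXP3, Regret Analysis, Channel Sensing.**

## I. Introduction

In a federated Multi-Armed Bandit (MAB), several clients sample the same arms, observe different rewards, and pool what they learn through a server [1]. Channel sensing is a natural instance, since the interference that a device measures depends on where it stands.

For this task, Khawam et al. [2] introduced F-EXP3. Each device performs one step of the EXP3 algorithm of Auer et al. [3], and a base station averages the resulting weights. Their main result, Theorem 3.1 of [2], bounds the regret by $(e-1)\gamma g+K\log(K)/\gamma$.

The proof in [2] follows [3]. It expands the exponential to second order, bounds the second moment of the reward estimates, and carries the resulting error term to the end. For a single player, Audibert and Bubeck [4] sharpened the analysis. As we recall their result, which is not used below, it already replaces $e-1$ by $1$, so we claim no novelty for that constant when there is one device. They also studied a modified algorithm with a logarithmic reward estimate [4, Theorem 21], which is the closest antecedent of our key step. Short analyses are known for loss-based versions of EXP3 [5], [6], but these have a different update, and their analyses keep a second-order term. Finally, Yi and Vojnović [7] studied a gossip-based federated EXP3, with regret measured against the arm that is best on average over the clients.

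In this paper, we analyze the unmodified F-EXP3 using only the inequality $1+x\le e^x$ and the convexity of the exponential. Comparing one weight with the total weight is the method of [3]. Our contribution is a one-line bound on the growth of the total weight that leaves no error term. We are not aware of an earlier appearance of this argument for EXP3.

One correction is necessary. Theorem 3.1 of [2] is stated for regret against each device's own best channel, whereas its proof compares all devices with a single channel. The statement is false for general rewards, so it cannot be proved as printed. We prove the single-channel bound for every parameter value, with a smaller right-hand side, and deduce a corrected form of the printed statement.

Section II defines the two regrets. Section III recalls the algorithm and states the results. Section IV gives the counterexample and compares the proofs, and Section V concludes. The proof of the main theorem is in the Appendix.

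## II. Network Model and Problem Formulation

There are $M$ devices, $K$ channels, and $T$ rounds. In round $t$, device $m$ selects a channel $k_t^m$ and observes only its own reward $r^m_{k_t^m}(t)$.

The rewards $r_k^m(t)\in[0,1]$ are arbitrary and fixed in advance. This includes the range $(0,1]$ assumed in [2], where a reward is one minus a normalized received power. Random rewards in $[0,1]$ that are independent of the devices' randomization are covered by conditioning on them. Logarithms are natural.

The mean reward collected in round $t$, and its total, are

$$
\bar r(t):=\frac1M\sum_{m=1}^M r^m_{k_t^m}(t),\qquad G:=\sum_{t=1}^T\bar r(t). \tag{1}
$$

There are two natural benchmarks:

$$
g^*:=\max_{k}\frac1M\sum_{m=1}^M\sum_{t=1}^T r_k^m(t),\qquad
\bar g:=\frac1M\sum_{m=1}^M\max_k\sum_{t=1}^T r_k^m(t). \tag{2}
$$

The first uses one channel for the whole network, as in [7]. The second lets each device use its own best channel. The corresponding regrets are

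$$
R_T^*:=g^*-\mathbb E[G],\qquad R_T:=\bar g-\mathbb E[G]. \tag{3}
$$

We call $R_T^*$ the *common-channel regret*. The quantity $R_T$ is the one defined in [2]. They differ by the *heterogeneity gap*

$$
\Delta:=\bar g-g^*=R_T-R_T^*\ge0,
$$

which depends only on the rewards. It vanishes exactly when some channel is best for every device.

## III. Federated EXP3 and Its Regret

### A. The F-EXP3 Algorithm

Fix $\gamma\in(0,1]$ and put $\eta:=\gamma/K$. The server holds weights $\omega_k(t)$, starting from $\omega_k(1)=1$, with total $W_t:=\sum_k\omega_k(t)$. In round $t$, each device draws its channel from the distribution

$$
p_k(t)=(1-\gamma)\frac{\omega_k(t)}{W_t}+\eta. \tag{4}
$$

Device $m$ then forms its reward estimates and local weights:

$$
\hat r_k^m(t)=\frac{r_k^m(t)}{p_k(t)}\,\mathbb 1_{\{k_t^m=k\}},\qquad
\omega_k^m(t+1)=\omega_k(t)\,e^{\eta\hat r_k^m(t)}. \tag{5}
$$

The server averages the local weights:

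$$
\omega_k(t+1)=\frac1M\sum_{m=1}^M\omega_k^m(t+1). \tag{6}
$$

These are Algorithms 1 and 2 of [2].

### B. The Regret Bound

**Theorem 3.1:** For all $K,M,T\ge1$, all $\gamma\in(0,1]$, and all rewards in $[0,1]$ fixed in advance, F-EXP3 satisfies

$$
R_T^*\le\gamma g^*+(1-\gamma)\frac{K\log K}{\gamma}. \tag{7}
$$

In particular, $R_T^*\le(e-1)\gamma g+K\log(K)/\gamma$ for every $g\ge g^*$.

The Appendix contains the proof. Substituting $R_T^*=R_T-\Delta$ and $g^*=\bar g-\Delta$ in (7) gives the corresponding bound on $R_T$.

**Corollary 3.2:** Under the same assumptions,

$$
R_T\le\gamma\bar g+(1-\gamma)\left(\Delta+\frac{K\log K}{\gamma}\right). \tag{8}
$$

Hence, for $g\ge\bar g$, the inequality printed in [2],

$$
R_T\le(e-1)\gamma g+\frac{K\log K}{\gamma}, \tag{9}
$$

holds whenever $(1-\gamma)\Delta\le(e-2)\gamma g+K\log K$. In particular, it holds whenever the devices share a best channel.

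## IV. Examples and Comparison

### A. The Heterogeneity Gap Cannot Be Dropped

**Proposition 4.1:** There are rewards in $(0,1]$, with $K=M=2$, for which $R_T=\Delta=T/4$ for every $\gamma$ and $T$. For these rewards, (9) fails when $T\ge160$ and $\gamma$ is tuned as in [2], even with the largest admissible value $g=T$.

*Proof:* In every round, let the two channels have rewards $(1,\tfrac12)$ for device 1 and $(\tfrac12,1)$ for device 2. Then $\bar g=T$ and $g^*=3T/4$. Both devices sample from the same distribution $(p_1,p_2)$, so the conditional mean of $\bar r(t)$ given the past is

$$
\tfrac12\left[\left(p_1+\tfrac12p_2\right)+\left(\tfrac12p_1+p_2\right)\right]=\tfrac34 .
$$

Thus $\mathbb E[G]=3T/4$ and $R_T=\Delta=T/4$.

With $g=T$ and $\gamma=\sqrt{K\log K/((e-1)T)}$, the right-hand side of (9) is $2\sqrt{2(e-1)T\log2}<3.1\sqrt T$. This is less than $T/4$ for $T\ge160$. ∎

The same calculation applies to any algorithm in which the two devices share a sampling distribution. In [2], the problem arises after inequality (27). That inequality holds for one channel $k$ shared by all devices, so maximizing over $k$ produces $g^*$ and not $\bar g$.

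### B. The Coefficient of $\gamma g^*$

Suppose that, for every device, channel 1 always pays $1$ and the others always pay $0$. Since $p_1(t)\le1-\gamma+\gamma/K$, we have $R_T^*\ge(1-1/K)\gamma g^*$. Fixing $\gamma$, taking $K$ large, and letting $T\to\infty$ shows that the coefficient $1$ of $\gamma g^*$ in (7) cannot be replaced by a smaller absolute constant.

### C. What the Proof Removes

The proofs in [2] and [3] use three ingredients that are absent here:

1. the quadratic bound $e^x\le1+x+(e-2)x^2$;
2. the computations of $\sum_kp_k\hat r_k$ and $\sum_kp_k\hat r_k^{\,2}$;
3. the sum of the estimates of all $K$ channels, which is carried through the telescoping and bounded separately at the end.

Line (10) below replaces all three, and the other steps already have counterparts in the proof of [2]. In that line, the EXP3 multiplier $e^{\eta r/p}$ is bounded by $1/(1-\eta r/p)$. This is the multiplier produced by a logarithmic estimate $-\eta^{-1}\log(1-\eta r/p)$ of the kind used in [4]. Its denominator then cancels against the weight of the selected channel, because the exploration floor in (4) equals the learning rate $\eta$.

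## V. Conclusion

For rewards in $[0,1]$ fixed in advance, the common-channel regret bound of F-EXP3 follows from a one-line estimate of how much a device can add to the total weight. The resulting bound is stronger than the one obtained by second-order expansion. Regret against the devices' individual best channels exceeds the common-channel regret by exactly the heterogeneity gap, which can be linear in $T$.

## VI. Appendix

We prove Theorem 3.1. For $\gamma=1$, (7) says only that $\mathbb E[G]\ge0$. So let $\gamma<1$, and put $\lambda:=\eta/(1-\gamma)$.

Suppose that in round $t$ a device selects channel $i$, which has probability $p=p_i(t)$, and receives the reward $r$. By (4), $p>\eta\ge\eta r$ and $\omega_i(t)=W_t(p-\eta)/(1-\gamma)$. For $x<1$, the inequality $1-x\le e^{-x}$ gives $e^x-1\le x/(1-x)$. The device changes only the weight of channel $i$, and raises it by

$$
\omega_i(t)\left(e^{\eta r/p}-1\right)\;\le\; W_t\,\frac{p-\eta}{1-\gamma}\cdot\frac{\eta r}{p-\eta r}\;\le\;\lambda r\,W_t. \tag{10}
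$$

Averaging over the devices as in (6), we obtain

$$
W_{t+1}\le\bigl(1+\lambda\bar r(t)\bigr)W_t\le e^{\lambda\bar r(t)}\,W_t. \tag{11}
$$

Let $k$ be a channel attaining $g^*$. By (5), (6), and the convexity of the exponential,

$$
\omega_k(t+1)\ge\omega_k(t)\exp\left(\frac\eta M\sum_{m=1}^M\hat r_k^m(t)\right). \tag{12}
$$

Iterating (11) and (12) from $W_1=K$ and $\omega_k(1)=1$ gives, for every outcome of the draws,

$$
\exp\left(\frac\eta M\sum_{t=1}^T\sum_{m=1}^M\hat r_k^m(t)\right)\le\omega_k(T+1)\le W_{T+1}\le K e^{\lambda G}. \tag{13}
$$

Given the past, device $m$ selects channel $k$ with probability $p_k(t)$, so $\mathbb E[\hat r_k^m(t)]=r_k^m(t)$. Taking logarithms and then expectations in (13) yields

$$
\eta g^*\le\log K+\lambda\,\mathbb E[G].
$$

Dividing by $\lambda$ gives $(1-\gamma)g^*\le(1-\gamma)K\log(K)/\gamma+\mathbb E[G]$, which is (7). ∎
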